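# Asymptotically Optimal Online Pricing and Scheduling for EV Charging under Time-Varying Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A charging station with limited capacity quotes a price to each arriving electric vehicle (EV) and must fully charge every EV that accepts. Values per unit of energy lie in $[L,U]$, stays last between $D^{\min}$ and $D^{\max}$ slots, and energy costs $p_t$ in slot $t$. For social welfare, Bostandoost, Sun, Joe-Wong and Hajiesmaili stated a competitive ratio of about $9.9\ln\theta$, where $\theta=UD^{\max}/((L-p^{\max})D^{\min})$. We replace the peak price $p^{\max}$ by the largest *average* price $\bar p$ over a possible stay, and we reduce the leading constant to one. Suppose that $\bar p<L$, and let
$$\bar\theta=\frac{(U-p^{\min})D^{\max}}{(L-\bar p)D^{\min}}.$$
If the station can charge at least $\ln^2\bar\theta$ EVs at full rate, our deterministic posted-price algorithm has ratio $\ln\bar\theta+O(\ln\ln\bar\theta)$. Individual slots may cost more than any EV is willing to pay. When $U/L$ is bounded away from one, we prove a randomized lower bound of $\ln\bar\theta-O(1)$ for every nonnegative tariff whose most expensive stay is not at the end of the horizon. We also treat smaller stations and networks of stations, and we show that the earlier algorithm does not attain its stated guarantee.

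## 1 Introduction

An EV is often parked for longer than it needs to charge. A station can use this slack to avoid expensive hours and to share a limited grid connection among many vehicles. Drivers, however, expect a firm price and a firm amount of energy when they plug in. The station must therefore commit capacity before it knows who else will arrive.

Bostandoost, Sun, Joe-Wong and Hajiesmaili [3] modeled this as an online problem of joint pricing and scheduling. Their main theorem states a competitive ratio of $O(\ln\theta)$, with explicit bound $3\sqrt e\,(1+2\ln\theta)$. The parameter $\theta$ depends on the single most expensive slot. It becomes infinite when the price of that slot reaches $L$, however brief the peak is. This leads to our question: *which features of a tariff make online charging hard, and what is the best ratio for a given tariff?*

We answer the question to leading order for large stations, provided that $U/L$ is bounded away from one, prices are nonnegative, and the peak is not at the end of the horizon. The tariff then matters only through its largest average over a possible stay.

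Section 2 defines the problem. Section 3 gives the algorithm, states the results and proves the lower bounds. Section 4 proves the upper bound, and Section 5 examines the algorithm of [3]. Sections 6 and 7 contain related work and conclusions.

### 1.1 Contributions

Let $m$ be the number of EVs that the station can always charge at full rate. Suppose that $\bar p<L$.

**Upper bound.** We give a deterministic posted-price algorithm with ratio $\ln\bar\theta+O(\ln\ln\bar\theta)$ when $m\ge\ln^2\bar\theta$ (Theorem 1). More generally, its ratio is $(1+o(1))\,m(\bar\theta^{1/m}-1)$ when $\bar\theta\to\infty$ and $m/\sqrt{\ln\bar\theta}\to\infty$. Under the assumptions of [3] we have $\bar\theta\le\theta$, and $\bar\theta$ can be a constant while $\theta$ is infinite.

**Lower bounds for each tariff.** Suppose that prices are nonnegative, $U/L$ is bounded away from one, and the peak is not at the end of the horizon. Then the first bound above is optimal up to $O(\ln\ln\bar\theta)$ among randomized algorithms. The second is optimal up to a factor $1+o(1)$ among deterministic algorithms (Theorem 2 and Corollary 3). The lower bound of [3] concerns only the zero tariff. Under the same horizon condition, no finite ratio is possible when $L\le\bar p<U$.

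**Networks.** The upper bound also holds when each EV chooses among several stations (Corollary 4). This extension was posed as future work in [3].

**A correction.** The algorithm of [3] can have ratio $\Omega(\theta\ln\theta)$, even when energy is free (Proposition 10). Our analysis uses no result of that paper.

**Table 1.** Guarantees for large stations with all-or-nothing admission.

| | Flexible schedules | Energy cost | Competitive ratio |
|---|---|---|---|
| [8] | No | None | $O(\ln\theta)$ |
| [5, 6] | No | Can be folded into rewards | $\ln\bar\theta+O(\ln\ln\bar\theta)$ |
| [3] | Yes | $0\le p_t<L$ | Stated: $6\sqrt e\ln\theta+O(1)$; see Section 5 |
| This paper | Yes | Any tariff with $\bar p<L$ | $\ln\bar\theta+O(\ln\ln\bar\theta)$ |

### 1.2 The Significance of the Theoretical Results

Call a request *rigid* if it must be served at full rate throughout its stay. The closest sharp results concern rigid jobs. Ekbatani, Feng, Kash and Niazadeh [6] obtained the optimal leading constant for them. Chen, Wang, Zhou and Zhou [5] extended this to drifting rewards. A rigid request has surplus between $L-\bar p$ and $U-p^{\min}$ per unit of energy, so $\bar\theta$ is the natural parameter in that case. For rigid jobs, the second-order terms of [5, 6] have smaller coefficients than ours.

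Our main finding is that flexible requests admit the same leading term. This does not follow by treating each possible schedule as a rigid job. A flexible EV may use one slot of a long stay, draw an arbitrarily small amount there, and earn almost no surplus. Thus its schedules have no useful lower bound on duration, size or surplus. EVs also crowd into cheap slots, so a full slot need not be surrounded by busy ones.

We build on exponential congestion prices [1] and online primal-dual analysis [4]. From [6] we take two further ideas: scaling the exponential by a small factor, and deriving capacity feasibility from the prices instead of enforcing it. The new ingredient is a pair of terms in the price update. One passes congestion to nearby slots. The other raises the price of a cheap slot in proportion to the savings that EVs gain by shifting energy into it. A covariance identity shows that the algorithm can afford this term. A median argument shows that the two terms together make local prices grow at almost the full exponential rate, whatever the tariff.

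## 2 Problem Statement

We use the model of [3]. A station has capacity $C$ in each slot of $\mathcal T=\{1,\dots,T\}$ and a known tariff $(p_t)_{t\in\mathcal T}$. EVs $n=1,\dots,N$ arrive at times $a_1\le a_2\le\cdots$. EV $n$ is present during $\mathcal T_n=\{a_n,\dots,d_n-1\}\subseteq\mathcal T$. It has rate limit $R_n$, energy demand $0<E_n\le R_n|\mathcal T_n|$, and private value $v_n$. Its possible schedules form the set
$$\mathcal Y_n=\Big\{y:\ \sum_t y_t=E_n,\quad 0\le y_t\le R_n\text{ for }t\in\mathcal T_n,\quad y_t=0\text{ for }t\notin\mathcal T_n\Big\}.$$
The formulation in [3] permits delivering more than $E_n$, which never helps when prices are nonnegative.

**Offline social welfare maximization problem.** The benchmark $\mathrm{OPT}$ is the maximum of
$$\sum_{n\in S}\Big(v_n-\sum_t p_ty_{nt}\Big)$$
over sets $S$ of EVs and schedules $y_n\in\mathcal Y_n$ such that $\sum_{n\in S}y_{nt}\le C$ for every $t$.

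**Online problem.** The operator sees $(a_n,d_n,E_n,R_n)$ and posts a price $\xi_n$. The EV accepts if $v_n\ge\xi_n$, and must then be served in full. Let $\mathrm{ALG}$ be the resulting welfare. An algorithm is $\alpha$-competitive if $\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]$ on every instance.

**Assumptions.** The operator knows the parameters in the following four assumptions.

**Assumption 1 (Bounded rate).** There is a positive integer $m$ such that $R_n\le C/m$ for all $n$.

This replaces the infinitesimal-rate assumption of [3].

**Assumption 2 (Bounded value density).** We have $L\le v_n/E_n\le U$ for all $n$.

**Assumption 3 (Bounded availability).** We have $D^{\min}\le|\mathcal T_n|\le D^{\max}$ for all $n$, where $1\le D^{\min}\le D^{\max}\le T$ are integers.

A *window* is an interval of $\mathcal T$ whose length lies between $D^{\min}$ and $D^{\max}$. Let $\bar p_I$ be the average price in a window $I$, and let $\bar p=\max_I\bar p_I$.

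**Assumption 4 (Bounded average price).** We have $\bar p<L$.

Individual prices may be negative or larger than $U$. Table 2 collects the derived parameters. We write $x^+=\max\{x,0\}$.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $D$ | Abbreviation for $D^{\min}$ |
| $p^{\min},\,p^{\max}$ | Smallest and largest price in the tariff |
| $s$ | $L-\bar p$ |
| $u$ | $U-p^{\min}$ |
| $\bar\theta$ | $uD^{\max}/(sD)$, which is at least $1$ |
| $\chi$ | $(U-p^{\min})/(U-\bar p)$, which is at least $1$ |

For example, let $D\ge2$, and let the price be $L$ in every $D$-th slot and zero elsewhere. Then $\theta=\infty$, whereas $\bar p\le 2L/3$ and $\bar\theta\le3UD^{\max}/(LD)$.

## 3 Algorithm and Results

### 3.1 A Seeded Posted-Pricing Algorithm

The algorithm keeps a congestion price $\lambda_t\ge0$ for each slot and sells energy at the unit price $p_t+\lambda_t$. We set $\lambda_t=0$ outside $\mathcal T$. There is one parameter $K\ge3$, and we put $\eta=1/(12K^2)$.

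**Algorithm 1: Seeded Posted-Pricing Algorithm, $\mathrm{SPA}(K)$.** Start with $\lambda_t=0$ for all $t$. When EV $n$ arrives:

1. Choose $y_n\in\mathcal Y_n$ minimizing $\sum_t(p_t+\lambda_t)y_{nt}$, by filling the cheapest slots first. Post this minimum as $\xi_n$.
2. If the EV declines, change nothing.
3. If the EV accepts, commit to $y_n$. For each $t\in\mathcal T_n$, compute
$$\hat\lambda_t=\frac1D\sum_{\tau:\,|\tau-t|<3D}\lambda_\tau,\qquad b_{nt}=\frac1{6D}\sum_{\tau\in\mathcal T_n:\,|\tau-t|<D}(y_{nt}-y_{n\tau})^+(p_\tau-p_t)^+ .$$
Then update all $t\in\mathcal T_n$ simultaneously:
$$\lambda_t\leftarrow\lambda_t+\frac KC\Big[y_{nt}\lambda_t+\eta\big(y_{nt}(s+\hat\lambda_t)+b_{nt}\big)\Big].\tag{1}$$

The term $y_{nt}\lambda_t$ produces exponential growth. The terms multiplied by $\eta$ seed that growth. The term with $s$ starts it from zero, and the term with $\hat\lambda_t$ lets a slot catch up with congested neighbors. The term $b_{nt}$ speeds it up in slots that attract load because their energy is cheap.

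The algorithm contains no capacity test. We will prove that none is needed.

### 3.2 Main Results

**Theorem 1.** *Suppose that Assumptions 1–4 hold with $m\ge21$. Let $K\ge3$ satisfy*
$$(m-7)\ln(1+K/m)\ \ge\ \ln\bar\theta+13\ln K+35.\tag{2}$$
*Then $\mathrm{SPA}(K)$ never exceeds the capacity and is $(K+2)$-competitive. Such a $K$ always exists. As $\bar\theta\to\infty$, it can be chosen so that the ratio is at most*

*(a) $\ln\bar\theta+O(\ln\ln\bar\theta)$, if $m\ge\ln^2\bar\theta$;*

*(b) $(1+o(1))\,m(\bar\theta^{1/m}-1)$, if $m/\sqrt{\ln\bar\theta}\to\infty$.*

The proof is in Section 4. The next theorem applies even to algorithms that see the values and may revise their schedules.

**Theorem 2.** *Fix a tariff in which some window of average price $\bar p$ is followed by at least $D^{\max}$ slots. Consider the instances that satisfy Assumptions 1–3.*

*(a) If $\bar p<L$, every randomized algorithm has ratio at least $1+\ln\big(\bar\theta/(2\chi^2)\big)$.*

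*(b) If $\bar p<L$, every deterministic algorithm has ratio at least $m\big((\bar\theta/(2\chi^2))^{1/m}-1\big)$.*

*(c) If $L\le\bar p<U$, no algorithm has a finite ratio.*

We use the increasing-batches argument of [2, 12], raising first the values and then the durations as in [5, 6]. Part (b) uses a threshold adversary of the kind known from $k$-search [7].

*Proof.* Split the given window into intervals with lengths in $[D,2D)$. Each is a window, so each has average price at most $\bar p$, and hence exactly $\bar p$. Let the first one start at $a$ and have length $\ell$. Put $u'=U-\bar p$, so that $u=\chi u'$. Note that
$$\ell+\chi\le 2D-1+\chi\le2D\chi.\tag{3}$$

All our EVs are rigid, arrive at $a$, and have rate $C/m$. At most $m$ of them can be served. Call $V$ *attainable* if such an EV can have surplus $VC/m$, where surplus means value minus energy cost. A batch of $m$ copies of that EV gives $\mathrm{OPT}\ge CV$.

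Using length $\ell$ and varying the value shows that every $V\in[\ell s,\ell u']$ is attainable. Using density $U$ shows that
$$M_k=\sum_{t=a}^{a+k-1}(U-p_t)$$
is attainable for $\ell\le k\le D^{\max}$. These numbers satisfy
$$M_\ell=\ell u',\qquad M_{k+1}\le M_k+u,\qquad M_{D^{\max}}\ge D^{\max}u'.\tag{4}$$

**Parts (a) and (c).** Take attainable numbers $0<V_1<\dots<V_r$ and send one batch for each, in this order. Let $f_i$ be the expected fraction of batch $i$ that an $\alpha$-competitive algorithm serves. Put $W_i=\sum_{j\le i}f_jV_j$. The input may end after any batch, so $W_i\ge V_i/\alpha$. Summation by parts gives
$$1\ge\sum_if_i=\frac{W_r}{V_r}+\sum_{i<r}W_i\Big(\frac1{V_i}-\frac1{V_{i+1}}\Big)\ge\frac1\alpha\Big(1+\sum_{i<r}\frac{V_{i+1}-V_i}{V_{i+1}}\Big).\tag{5}$$

In case (c), all of $(0,\ell u']$ is attainable. The last sum can then be made arbitrarily large, which proves (c).

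In case (a), begin with a geometric grid from $\ell s$ to $\ell u'$. As the grid is refined, its contribution to the sum tends to $\ln(u'/s)$. Continue with the successive strict records of the sequence $(M_k)$. By (4), each of these steps satisfies
$$\frac{V_{i+1}-V_i}{V_{i+1}}\ge\frac{V_{i+1}-V_i}{V_i+u}\ge\ln\frac{V_{i+1}+u}{V_i+u}.$$
Now (5) and (3) give
$$\alpha\ge1+\ln\frac{u'}s+\ln\frac{D^{\max}+\chi}{\ell+\chi}\ge1+\ln\frac{\bar\theta}{2\chi^2}.$$

**Part (b).** Suppose that a deterministic $\alpha$-competitive algorithm has served $j$ EVs, with parameters $V_1,\dots,V_j$. Define
$$x_j=\frac\alpha m\sum_{i\le j}V_i,\qquad z_j=x_j+\ell s+u\,\mathbf 1\{x_j\ge\ell u'\}.$$
As long as $x_j<D^{\max}u'$, there is an attainable $V_{j+1}\in(x_j,z_j]$. If $x_j<\ell u'$, take $\min\{x_j+\ell s,\ell u'\}$. Otherwise take the first $M_k$ that exceeds $x_j$.

Send copies of this EV until one is served. One of the first $m$ copies must be served, since otherwise $\mathrm{OPT}\ge CV_{j+1}>Cx_j=\alpha\,\mathrm{ALG}$. Because at most $m$ EVs fit, we reach $x_j\ge D^{\max}u'$ for some $j\le m$.

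We have $z_0=\ell s$. Each step multiplies $z_j$ by at most $1+\alpha/m$, except for the step at which the indicator changes. That step occurs at most once and contributes an additional factor of at most $1+u/(\ell u')=1+\chi/\ell$. Therefore
$$D^{\max}u'\le s(\ell+\chi)(1+\alpha/m)^m,$$
and (3) gives (b). ∎

For a constant tariff, $\chi=1$. For any nonnegative tariff with $\bar p<L<U$, we have $\chi\le U/(U-L)$. In particular, $\chi\le2$ whenever $U\ge2L$.

**Corollary 3.** *Suppose that Assumptions 1–4 and the horizon condition of Theorem 2 hold, that $\chi=O(1)$, and that $\bar\theta\to\infty$. If $m\ge\ln^2\bar\theta$, the optimal deterministic and randomized ratios are both $\ln\bar\theta+O(\ln\ln\bar\theta)$. If $m/\sqrt{\ln\bar\theta}\to\infty$, the optimal deterministic ratio is $(1+o(1))\,m(\bar\theta^{1/m}-1)$.*

*Proof.* Combine Theorems 1 and 2. For the second claim, replacing $\bar\theta$ by $\bar\theta/(2\chi^2)$ reduces $\bar\theta^{1/m}-1$ by the fraction
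$$\frac{1-(2\chi^2)^{-1/m}}{1-\bar\theta^{-1/m}}\le\frac{2\ln(2\chi^2)}{\min\{\ln\bar\theta,m\}}=o(1).\qquad∎$$

In a *network*, each station $j$ has its own capacity, tariff and parameters. An EV sends requests to any set of stations, and its request and value may depend on the station. It takes an offer of largest nonnegative utility, if there is one. The offline benchmark may serve each EV at any one of these stations.

**Corollary 4.** *Suppose that the requests received by each station $j$ are in order of arrival time, and that the station runs $\mathrm{SPA}(K_j)$ under the hypotheses of Theorem 1. Then no capacity is exceeded, and the network is $(\max_jK_j+2)$-competitive.*

## 4 Competitive Analysis

### 4.1 Roadmap for the Proof

Dividing all energies and values by $C$ leaves unit prices unchanged, so we assume $C=1$. In this section, sums over $n$ range over the EVs served so far, unless stated otherwise. Let $w_t=\sum_ny_{nt}$ be the load of slot $t$. Put
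$$\kappa=m\ln(1+K/m)\le K.$$

The first lemma says that the welfare earned pays for the congestion prices. The second bounds the load. Neither lemma uses any property of the EVs that were not served.

**Lemma 5.** *At any point of a run at which all loads are at most $1$,*
$$\sum_n(v_n-\xi_n)+\sum_t\lambda_t\le(K+2)\,\mathrm{ALG}.$$

**Lemma 6.** *At any point of a run at which all loads are at most $1$, every slot $t$ satisfies*
$$\kappa w_t\le\ln\bar\theta+13\ln K+35+6\kappa/m.$$

*Proof of Theorem 1.* **Feasibility.** By Lemma 6 and (2), if all loads are at most $1$, then they are all at most $1-1/m$. The next EV adds at most $1/m$ to each slot. By induction, the capacity is never exceeded.

**Competitive ratio.** Let $\lambda$ denote the final prices. Suppose that the offline optimum serves EV $n$ with schedule $y_n^*$. Prices never decrease, so $\xi_n\le\sum_t(p_t+\lambda_t)y^*_{nt}$. Hence
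$$v_n-\sum_tp_ty^*_{nt}\le(v_n-\xi_n)^++\sum_t\lambda_ty^*_{nt}.\tag{6}$$
Sum (6) over the EVs served offline. The offline loads are at most $1$, and $(v_n-\xi_n)^+=0$ for EVs that declined the online offer. Thus $\mathrm{OPT}$ is at most the left side of Lemma 5.

**Choice of $K$.** Since $m-7>13$, every sufficiently large $K$ satisfies (2). For the asymptotic claims, put $H=\ln\bar\theta$ and $r=H/m$, and choose
$$\varepsilon=\frac{8\,(20r+13\ln(2H)+35)}{\min\{H,m\}},\qquad K=(1+\varepsilon)\,m(e^r-1).$$
If $H\to\infty$ and $m/\sqrt H\to\infty$, then $\varepsilon\to0$. Once $\varepsilon\le1$, we have $H\le K\le2He^r$ and
$$\ln(1+K/m)=r+\ln\big(1+\varepsilon(1-e^{-r})\big)\ge r+\tfrac\varepsilon4\min\{r,1\}.$$
Since $m-7\ge m/2$, the left side of (2) is at least
$$H-7r+\tfrac\varepsilon8\min\{H,m\}=H+13\big(r+\ln(2H)\big)+35\ge H+13\ln K+35.$$
This proves (b). If $m\ge H^2$, then $\varepsilon=O((\ln H)/H)$ and $m(e^r-1)=H+O(1)$, which proves (a). ∎

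*Proof of Corollary 4.* Lemmas 5 and 6 hold at each station, so feasibility follows as above. Apply (6) at the station that serves EV $n$ offline. Its term $(v_n-\xi_n)^+$ is at most the utility that the EV obtains online. Sum over the EVs, group the utilities by the station chosen online, and apply Lemma 5 at each station in its original units. ∎

We record three facts for the proofs of the lemmas. For a served EV $n$, let $\lambda^n_t$ and $\hat\lambda^n_t$ be the values at its arrival. Define its surplus and its congestion payment by
$$g_n=v_n-\sum_tp_ty_{nt},\qquad q_n=\sum_t\lambda^n_ty_{nt}.$$
First, $v_n-\xi_n=g_n-q_n$, and so
$$0\le q_n\le g_n\le uE_n.\tag{7}$$
Second, $y_n$ is a cheapest schedule. For $t,\tau\in\mathcal T_n$ this gives
$$y_{nt}>y_{n\tau}\ \Longrightarrow\ p_t+\lambda^n_t\le p_\tau+\lambda^n_\tau,\tag{8}$$
since otherwise some energy could be moved from $t$ to $\tau$ at a saving. Third, convexity of the exponential gives
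$$1+Ky\ge e^{\kappa y}\qquad\text{for }0\le y\le1/m.\tag{9}$$

### 4.2 Proof of Lemma 5

An EV that is pushed into expensive slots may earn too little to pay for its seed terms. The next proposition shows that nearby congestion prices cover the shortfall.

**Proposition 7.** *Every served EV $n$ satisfies*
$$\sum_{t\in\mathcal T_n}(sy_{nt}+b_{nt})\le g_n+\sum_{t\in\mathcal T_n}y_{nt}\hat\lambda^n_t.$$

*Proof.* We drop the index $n$ from $y$, $b$ and $\lambda$. Let $P\subseteq\mathcal T_n$ be an interval with $D\le|P|<3D$. Then $P$ is a window, so $\bar p_P\le L-s$. Pairing $(t,\tau)$ with $(\tau,t)$ gives the covariance identity
$$\sum_{t,\tau\in P}(y_t-y_\tau)^+(p_\tau-p_t)=\frac12\sum_{t,\tau\in P}(y_t-y_\tau)(p_\tau-p_t)=|P|\sum_{t\in P}y_t(\bar p_P-p_t).$$
If $y_t>y_\tau$, then (8) gives $p_\tau-p_t+\lambda_\tau\ge0$, and hence $(p_\tau-p_t)^+\le p_\tau-p_t+\lambda_\tau$. Also $(y_t-y_\tau)^+\le y_t$, and $|P|^{-1}\sum_{\tau\in P}\lambda_\tau\le\hat\lambda_t$ for every $t\in P$. Dividing by $|P|<3D$, we obtain
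$$\frac1{3D}\sum_{t,\tau\in P}(y_t-y_\tau)^+(p_\tau-p_t)^+\le\sum_{t\in P}y_t\,(L-s-p_t+\hat\lambda_t).\tag{10}$$

Let $k=\lfloor|\mathcal T_n|/D\rfloor$. Consider the cuts just before the slots $a_n+jD$, for $1\le j\le k-1$. The cuts with odd $j$ define one partition of $\mathcal T_n$, and those with even $j$ define another. Every part of either partition has length in $[D,3D)$. Two slots at distance less than $D$ are separated by at most one cut, so they share a part in at least one partition.

Summing (10) over the parts of both partitions gives
$$2\sum_tb_t\le2\sum_ty_t\,(L-s-p_t+\hat\lambda_t).$$
Finally, $\sum_ty_t(L-p_t)\le g_n$ by Assumption 2. ∎

To prove Lemma 5, let $\Lambda=\sum_t\lambda_t$ and $Q=\sum_nq_n$. Prices never decrease, loads are at most $1$, and each $\lambda_\tau$ occurs in fewer than $6D$ of the sums defining the $\hat\lambda_t$. Therefore
$$\sum_n\sum_ty_{nt}\hat\lambda_t^n\le6\Lambda.$$
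Sum the updates (1) and apply Proposition 7. This gives
$$\Lambda\le KQ+K\eta\,(\mathrm{ALG}+12\Lambda).$$
Since $12K\eta=1/K$, it follows that
$$\Lambda\le\frac{K^2}{K-1}\,(Q+\eta\,\mathrm{ALG}).$$
By (7), $Q\le\mathrm{ALG}$. Hence, using $K\ge3$,
$$\sum_n(v_n-\xi_n)+\Lambda=\mathrm{ALG}-Q+\Lambda\le\frac{K^2+1/12}{K-1}\,\mathrm{ALG}\le(K+2)\,\mathrm{ALG}.\qquad∎$$

### 4.3 Proof of Lemma 6

Fix a slot $t$ and define the potential
$$\Phi=s+\frac1D\sum_{\tau:\,|\tau-t|<D}\lambda_\tau .$$
It starts at $s$ and never decreases. We first bound it from above. We then show that it grows exponentially with the load of $t$.

**Proposition 8.** *If all loads are at most $1$, then $\Phi\le8K\bar\theta s$.*

*Proof.* Let $B$ be the largest sum of congestion prices over $D$ consecutive slots, and let $I$ be an interval attaining it. Then $\hat\lambda^n_\tau\le6B/D$ for all $n$ and $\tau$.

The slots in the sum defining $b_{n\tau}$ are covered by two windows of length $D$. The summand for a slot $\sigma$ is at most $y_{n\tau}(p_\sigma-p^{\min})$. Thus $b_{n\tau}\le y_{n\tau}(\bar p-p^{\min})/3$, and so $sy_{n\tau}+b_{n\tau}\le uy_{n\tau}$.

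The EVs whose stays meet $I$ receive all their energy within an interval of at most $3D^{\max}$ slots. Their total demand is therefore at most $3D^{\max}$. By (7), their congestion payments total at most $3uD^{\max}$.

Summing (1) over the slots of $I$ now gives
$$B\le3KuD^{\max}+K\eta\,(Du+6B).$$
Since $K\eta\le1/36$, we get $B\le\frac65\big(3K+\frac1{36}\big)uD^{\max}\le3.7KuD^{\max}$. Consequently,
$$\Phi\le s+2B/D\le(1+7.4K\bar\theta)\,s\le8K\bar\theta s.\qquad∎$$

**Proposition 9.** *Let $A$ be an interval of $\lceil D/2\rceil$ slots that contains $t$. Let $S$ be a nonempty set of served EVs whose stays contain $A$. Let $\Phi_0$ be the potential just before the first EV of $S$, and $\Phi_1$ the potential just after the last. Then*
$$\kappa\sum_{n\in S}y_{nt}\le\ln\frac{\Phi_1}{\Phi_0}+6\ln K+16.3+\frac{3\kappa}m .$$

*Proof.* Let $\gamma$ be a median of the numbers $p_\tau-p_t$ for $\tau\in A$. The sets
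$$G^+=\{\tau\in A:p_\tau-p_t\ge\gamma\},\qquad G^-=\{\tau\in A:p_\tau-p_t\le\gamma\}$$
each contain at least $D/4$ slots. Divide $S$ into three phases according to the price of $t$ on arrival:
$$\text{(i) }\lambda^n_t<\eta\gamma/24,\qquad\text{(ii) }\eta\gamma/24\le\lambda^n_t<2\gamma,\qquad\text{(iii) }\lambda^n_t\ge2\gamma.$$
The phases occur in this order. If $\gamma\le0$, only phase (iii) occurs. EVs outside $S$ may be interleaved with them, but these EVs can only raise prices.

Consider one nonempty phase. Let $w$ be the load that its EVs place on $t$. Let $\Phi$ and $\Phi'$ be the potentials at its start and end, and let $\lambda'$ be the prices at its end. Put $\beta=\eta\Phi$.

For $\tau\in A$, the sum defining $\hat\lambda_\tau$ includes every slot in the potential. Thus $s+\hat\lambda_\tau\ge\Phi$ throughout the phase. By (1) and (9),
$$\text{each EV $n$ of the phase multiplies }\lambda_\tau+\beta\text{ by at least }e^{\kappa y_{n\tau}}\qquad(\tau\in A).\tag{11}$$
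Moreover, for $G\in\{G^+,G^-\}$,
$$\frac1{|G|}\sum_{\tau\in G}(\lambda'_\tau+\beta)\le4\Phi'+\eta\Phi\le5\Phi'.\tag{12}$$

**Phase (i).** We show that the expensive slots $G^+$ receive, on average, almost as much load as $t$. Here $\gamma>0$. Define
$$\delta_n=\frac1{|G^+|}\sum_{\tau\in G^+}(y_{nt}-y_{n\tau})^+.$$
Since $|G^+|\ge D/4$, we have $b_{nt}\ge\gamma\delta_n/24$. So EV $n$ raises $\lambda_t$ by at least $K\delta_n\cdot\eta\gamma/24$.

The last EV of the phase still finds $\lambda_t<\eta\gamma/24$. Hence the $\delta_n$ of the earlier EVs sum to less than $1/K$. The last EV has $\delta_n\le1/m$. The phase therefore places an average load of at least $w-1/K-1/m$ on the slots of $G^+$. By (11), (12), Jensen's inequality and $\kappa\le K$,
$$5\Phi'\ge\beta\,e^{\kappa w-1-\kappa/m}.$$
Equivalently,
$$\kappa w\le\ln\frac{\Phi'}\Phi+\ln\frac{5e}\eta+\frac\kappa m.\tag{13}$$

**Phase (ii).** By (1) and (9), each EV multiplies $\lambda_t$ by at least $e^{\kappa y_{nt}}$. Comparing the prices found by the first and last EVs of the phase gives $(\eta\gamma/24)\,e^{\kappa(w-1/m)}<2\gamma$. Hence
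$$\kappa w\le\ln\frac{48}\eta+\frac\kappa m.\tag{14}$$

**Phase (iii).** Now the prices of the cheap slots $G^-$ keep up with the price of $t$. We claim that every $\tau\in G^-$ satisfies
$$\lambda'_\tau+\beta\ge\tfrac12\,\beta\,e^{\kappa(w-1/m)}.$$
If $y_{n\tau}\ge y_{nt}$ throughout the phase, this follows from (11). Otherwise, let $j$ be the last EV of the phase with $y_{j\tau}<y_{jt}$. By (8),
$$\lambda^j_\tau\ge\lambda^j_t-(p_\tau-p_t)\ge\lambda^j_t-\gamma\ge\lambda^j_t/2.$$
Let $w_0$ be the load placed on $t$ by the EVs of the phase before $j$. Applying (11) to slot $t$ gives
$$\lambda^j_\tau+\beta\ge\tfrac12(\lambda^j_t+\beta)\ge\tfrac12\,\beta\,e^{\kappa w_0}.$$
The EVs of the phase after $j$ place at least $w-w_0-1/m$ on $t$, and at least as much on $\tau$. Applying (11) to $\tau$ proves the claim. With (12), the claim yields
$$\kappa w\le\ln\frac{\Phi'}\Phi+\ln\frac{10}\eta+\frac\kappa m.\tag{15}$$

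Add (13)–(15) over the nonempty phases. The potential terms total at most $\ln(\Phi_1/\Phi_0)$. The other logarithms total at most
$$\ln\frac{2400e}{\eta^3}=6\ln K+\ln(2400\cdot1728\,e)\le6\ln K+16.3.\qquad∎$$

To prove Lemma 6, let $h=\lceil D/2\rceil$. We divide the served EVs whose stays contain $t$ into an early and a late group. A similar two-group picture appears in [3].

- If $a_n\le t-h+1$, the stay contains $\{t-h+1,\dots,t\}$.
- If $a_n\ge t-h+2$, the stay contains $\{t,\dots,t+h-1\}$, because $a_n+D-1\ge t-h+1+D\ge t+h-1$.

EVs arrive in chronological order, so the whole first group precedes the second. Apply Proposition 9 to each nonempty group. The two potential terms cover disjoint parts of the run. By Proposition 8, they total at most $\ln(8K\bar\theta)$. Therefore
$$\kappa w_t\le\ln(8K\bar\theta)+12\ln K+32.6+\frac{6\kappa}m\le\ln\bar\theta+13\ln K+35+\frac{6\kappa}m.\qquad∎$$

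**Remark (advance bookings).** Chronological order was used only in the last paragraph. Without it, each of the two potential terms is still at most $\ln(8K\bar\theta)$. Thus $\mathrm{SPA}(K)$ is feasible and $(K+2)$-competitive for requests in any order, provided that (2) holds with right side $2\ln\bar\theta+14\ln K+37$.

## 5 Comparison with the Earlier Algorithm

The algorithm OPA of [3] chooses a schedule $y_n$ and posts the price $\sum_t\phi_t(w_t+y_{nt})\,y_{nt}$. For $C=L=1$ and the zero tariff, the pricing function in [3, Theorem 1] is
$$\phi(w)=\max\{1,e^{\alpha w-1}\}\quad(0\le w\le1),\qquad\alpha=1+2\ln\theta.$$
It charges $L$ per unit even in an empty slot. One congested slot is then enough to turn away a long request of density $L$.

**Proposition 10.** *Let $C=L=D^{\min}=1$, $U=2$, $T=D^{\max}\ge2$, and $p_t=0$ for all $t$. For every $m$, the ratio of OPA with this pricing function is at least $\theta(1+2\ln\theta)/8$.*

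*Proof.* Here $\theta=2D^{\max}$. All EVs arrive in slot 1 and have rate $R=1/m$.

First send $m$ EVs that stay for one slot, with demand $R$ and value $2R$. At load $w$, such an EV accepts exactly when $w+R\le(1+\ln2)/\alpha$. This threshold is below $1$, so some EV declines. The resulting load $w$ satisfies $\phi(w+R)>2$, and the welfare is $2w<4/\alpha$.

Next send $m$ rigid EVs of length $D^{\max}$ and value $RD^{\max}$. Each is quoted more than $R(2+D^{\max}-1)$ and declines. Serving these EVs alone gives $\mathrm{OPT}\ge D^{\max}$. The ratio is therefore at least $\alpha D^{\max}/4=\alpha\theta/8$. ∎

Since $m$ may be arbitrarily large, this instance meets the hypotheses of [3, Theorem 1]. The proof there sets the dual variable of a lightly loaded slot to zero, but checks dual feasibility using the value $\phi_t-p_t$ for it. SPA avoids this problem because it sells an empty slot at cost.

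## 6 Related Work

**Online knapsack and booking.** Logarithmic ratios for a single nonreusable resource are due to Zhou, Chakrabarty and Lukose [12] and to Ball and Queyranne [2]. Zhang, Li and Wu [11] studied posted prices for cloud resources, including a linear operating cost. Tan et al. [10] treated supply costs together with capacity limits.

**Reusable resources.** Exponential prices for requests of limited duration go back to Awerbuch, Azar and Plotkin [1]. Sun et al. [8] proved an order-optimal ratio for online knapsack with departures. For reward ratio $\rho$ and duration ratio $\delta$, Ekbatani et al. [6] obtained $\ln(\rho\delta)+3\ln\ln\max\{\rho,\delta\}+O(1)$ at large capacities, with a lower bound of $\ln(\rho\delta)$. Chen et al. [5] lowered the coefficient $3$ to $2$ and required the reward ratio to be bounded only locally in time. In [5, 6, 8], a job occupies a fixed amount of capacity over a prescribed interval.

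**Online EV charging.** Sun et al. [9] gave near-optimal guarantees for flexible schedules when partial charging has value and energy is free. The model studied here is that of Bostandoost et al. [3]. It combines full-charge commitments, flexible schedules and a time-varying energy cost.

## 7 Conclusions

For large stations and tariffs with $\bar p<L$, deterministic posted prices achieve the ratio $\ln\bar\theta+O(\ln\ln\bar\theta)$. When $\chi$ is bounded and the peak is not at the end of the horizon, the leading term is optimal for each tariff. It cannot then be improved by randomizing, observing values or revising schedules.

The guarantee is asymptotic. The constants in (2) are large and have not been optimized, and we have not evaluated SPA on charging data. We leave open the exact second-order term and the optimal ratio for $m=O(\sqrt{\ln\bar\theta})$. We also leave open the gap of $2\ln\chi$ between our bounds, which for nonnegative tariffs matters only when $U/L$ is close to one.

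## References

[1] B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[2] M. O. Ball and M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4), 2009.

[3] R. Bostandoost, B. Sun, C. Joe-Wong and M. Hajiesmaili. Near-optimal online algorithms for joint pricing and scheduling in EV charging networks. arXiv:2301.06087, 2023.

[4] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* 3(2–3), 2009.

[5] X. Chen, S. Wang, B. Zhou and Y. Zhou. Online bipartite matching with reusable capacity under non-stationary rewards. arXiv:2608.18130, 2026.

[6] F. Ekbatani, Y. Feng, I. Kash and R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.

[7] J. Lorenz, K. Panagiotou and A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55(2), 2009.

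[8] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley and D. H. K. Tsang. The online knapsack problem with departures. *Proc. ACM Meas. Anal. Comput. Syst.* 6(3), 2022.

[9] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[10] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu and D. H. K. Tsang. Mechanism design for online resource allocation: A unified approach. arXiv:2004.09640, 2020.

[11] Z. Zhang, Z. Li and C. Wu. Optimal posted prices for online cloud resource allocation. arXiv:1704.05511, 2017.

[12] Y. Zhou, D. Chakrabarty and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.
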